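# Distributed Hypothesis Testing with Privacy Mechanisms of Finite Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask how much memory a privacy mechanism needs in distributed testing against independence. An observer sanitizes its data in blocks of $k$ samples, leaking at most $L$ nats per sample. A transmitter with unlimited memory then describes the sanitized data at rate $R$. As $k$ grows, the optimal type-II exponent tends to a limit that is symmetric in $R$ and $L$. We show that the speed of convergence is far from symmetric. Under a nondegeneracy condition, the loss for $R\le L\le H^*$ is asymptotic to $\lambda\frac{H^*-L}{H^*-R}\frac{\log k}{2k}$. Here $\lambda$ is the slope of the Ahlswede–Csiszár exponent and $H^*$ is the entropy of a sufficient statistic of the source. For $R>L$ the loss is exponentially small in $k$. We also determine the logarithmic term in the transition between the two regimes. The condition holds at every nontrivial rate for the doubly symmetric binary source.

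**Index Terms**—Hypothesis testing, Privacy, Mutual information, Testing against independence, Redundancy, Anti-concentration

## I. Introduction

In distributed hypothesis testing, a transmitter describes its observations at rate $R$ to a receiver, which holds side information and must decide between two joint distributions. For testing against independence, Ahlswede and Csiszár [1] showed that the best type-II error exponent is
$$\theta(R)=\max\{I(V;Y):\ V-X-Y,\ I(V;X)\le R\}.$$

Gilani, Belhadj Amor, Salehkalaibar and Tan [2] placed an observer in front of the transmitter. The observer randomizes the data, subject to a bound $L$ on the mutual information between its input and output. They characterized the exponent against independence for memoryless mechanisms. Related privacy models are studied in [3], [4].

### A. Memory in the Privacy Mechanism

Between memoryless and unrestricted mechanisms lie those that buffer $k$ samples before each release. Their exponent increases in the limit to $\theta(\min\{R,L\})$, and we ask how large $k$ must be to approach this value.

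The two constraints are of different kinds. The transmitter codes across arbitrarily many blocks, so it can imitate any channel at the price of a mutual information. The observer is confined to one block. If $L>R$, one might expect the observer to release a fine description and leave the quantization to the transmitter, avoiding the usual penalty for short blocks. We show that this fails unless blocks are released essentially in full.

### B. Relation to Earlier Work

An upper bound of order $(\log k)/k$ on the loss follows from the strong functional representation lemma [5], which is applied to finite-length information bottleneck problems in [6]. The channel simulation result of Sriramu and Wagner [7] gives the coefficient $\lambda/2$.

Converses with the term $\frac12\log k$ are known for fixed-rate lossy coding [8] and for channel simulation [7]. Fan [9] recently found the exact coefficient for variable-length lossy coding, using the functional information of [10].

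These converses bound the length of a digital description of one block, under an additive distortion or a prescribed channel. They do not apply here, because our rate is the mutual information across a stochastic second stage and our utility is not additive. Indeed, the penalty disappears when $L$ is large. To our knowledge, no lower bound on the loss was known for $R<L$.

Our converse borrows three ideas. The first is comparison with an erasure channel [11], [12]. The second is that revealing a few coordinates removes correlations [13]. The third is the use of a time-reversed noise process to prove anti-concentration, introduced by Eldan and Lee [14] and developed on the hypercube by Chen [15]. We prove the forms that we need.

### C. Main Contributions

- For $R\le L$, we find the exact leading term of the loss. Its coefficient decreases linearly in $L$ (Theorem 1 in Section III).
- For $R>L$, we show that the loss is $e^{-\Theta(k)}$, until $R$ is large enough to make it zero (Theorem 2 in Section IV).
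- For $R=L+k^{-\gamma}$, we find the coefficient of $(\log k)/k$ (Theorem 3 in Section IV).
- We make all three results explicit for a binary source (Section IV-C).

### D. Notation

Logarithms are natural, $h_b$ is the binary entropy function, and $a\star b=a(1-b)+b(1-a)$. We write $[k]=\{1,\dots,k\}$, $X_A=(X_i)_{i\in A}$ and $x^+=\max\{x,0\}$. Pmfs are treated as vectors with Euclidean norm $\|\cdot\|$, and $e_v$ is the point mass at $v$. The constants $c,C>0$ do not depend on $k$ and may change from line to line. A term $o_P(k)$ is one whose ratio to $k$ tends to zero in probability.

### E. Organization

Section II gives the model. Sections III and IV treat $R\le L$ and $R>L$, and Section V concludes. The proofs are in the appendices.

## II. System Model

Let $\mathcal X,\mathcal Y$ be finite. Assume that $P=P_X$ and $W=P_{Y|X}$ have positive entries. The pair $(X^n,Y^n)$ is i.i.d. $P_{XY}$ under $\mathcal H=0$ and i.i.d. $P_XP_Y$ under $\mathcal H=1$.

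A *$k$-block mechanism* is a channel $P_{Z|X^k}$ with an arbitrary finite output alphabet. The *Observer* applies it independently to consecutive blocks of $X^n$. The *Transmitter* maps all the outputs to one of at most $e^{nR}$ messages. The *Receiver* decides from the message and $Y^n$.

**Definition 1.** Fix $\epsilon\in(0,1)$. For a fixed mechanism, consider the largest type-II exponent per sample as $n\to\infty$, with type-I error probability at most $\epsilon$. Let $\theta_k(R,L)$ be its supremum over $k$-block mechanisms with $I(X^k;Z)\le kL$.

The released symbols and the blocks of $Y^n$ form an i.i.d. sequence of pairs. The coding theorem and strong converse of [1] therefore give, for every $\epsilon$,
$$\theta_k(R,L)=\sup\Big\{\tfrac1kI(U;Y^k):\ U-Z-X^k-Y^k,\ I(U;Z)\le kR,\ I(X^k;Z)\le kL\Big\}.\tag{1}$$
The case $k=1$ is the setting of [2, Theorem 2]. Data processing and the single-letterization in [1] give $\theta_k(R,L)\le\theta(\min\{R,L\})$.

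**Definition 2.** A rate $R_0>0$ is *regular* if there are a finite-valued $V$ with $V-X-Y$, $P_V>0$ and $I(V;X)=R_0$, a number $\lambda>0$, and an affine function $\ell$ such that the following hold. Put $N_v=P_{X|V=v}$ and
$$f(\nu)=H(\nu W)-\lambda H(\nu)-\ell(\nu).$$

1. The pmfs $N_v$ are positive and linearly independent.
2. $f(N_v)=0$ for all $v$, and $f(\nu)\ge c\min_v\|\nu-N_v\|^2$ for all pmfs $\nu$ on $\mathcal X$.

By the convex envelope characterization of Witsenhausen and Wyner [16], an optimal $V$ with a positive supporting slope always has such an $f\ge0$ vanishing at the $N_v$. Regularity asks that these zeros be the only ones, and that they be nondegenerate and linearly independent.

For any $U-X-Y$,
$$0\le\mathbb E f(P_{X|U})=\lambda\big(I(U;X)-R_0\big)-\big(I(U;Y)-I(V;Y)\big),$$
so $\theta(R_0)=I(V;Y)$.

Now replace each $N_v$ by $(1-\alpha)N_v+\alpha P$, keeping $P_V$. The resulting $I(V;X)$ is convex in $\alpha$ and vanishes at $\alpha=1$. Hence, for every small $\mu$, some $|\alpha|\le|\mu|/R_0$ gives
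$$I(V;X)=R_0-\mu,\qquad I(V;Y)=\theta(R_0)-\lambda\mu+O(\mu^2).\tag{2}$$
The error term uses that $f$ is smooth near its minima. We call this the *$\mu$-test channel*. In particular, $\lambda=\theta'(R_0)$.

Finally, let
$$b_x=P_{V|X=x},\qquad T=b_X,\qquad H^*=H(T).$$
The variable $T$ is the minimal sufficient statistic of $X$ for $V$, and $H^*=H(X)$ when the $b_x$ are distinct. Since $T$ is nonconstant and the $N_v$ are positive, $H(T|V)=H^*-R_0>0$.

## III. Rates Not Exceeding the Leakage Level

### A. Optimal Error Exponent

**Theorem 1.** Let $R$ be regular. If $R\le L\le H^*$, then
$$\theta_k(R,L)=\theta(R)-\lambda\,\frac{H^*-L}{H^*-R}\cdot\frac{\log k}{2k}+o\Big(\frac{\log k}{k}\Big).$$
If $L\ge H^*$, then $\theta_k(R,L)=\theta(R)$ for every $k$.

*Proof:* For $L\ge H^*$, take $Z=T^k$ and $U=V^k$ in (1). For the other case, the scheme is described below and analyzed in Appendix A. The converse is in Appendix C. ∎

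### B. Coding Scheme

Let $\kappa=(H^*-L)/(H^*-R)$.

*Observer:* For each block it tosses a coin and releases the outcome. With probability $\kappa$, it also releases the index of a quantizer of rate about $R$. Otherwise it releases $T^k$.

*Transmitter:* It uses the code of [1] across blocks. The auxiliary variable $U$ consists of the coin and either the quantizer index or the output of a memoryless test channel applied to $T^k$.

*Receiver:* It applies the test of [1].

### C. Discussion

Only quantized blocks incur a penalty in this scheme. The substance of Theorem 1 is that no other use of the spare leakage $L-R$ does better. This follows from the next proposition.

For a regular rate $R_0$ and a chain $U-Z-X^k-Y^k$, define the *deficit*
$$F=k\theta(R_0)-I(U;Y^k)+\lambda\big(I(U;X^k)-kR_0\big).\tag{3}$$
It is nonnegative, by Lemma 1 below.

**Proposition 1.** Let $0<a<\frac12$. For any sequence of chains with $F=O(\log k)$ and $I(U;Z|X^k)\le k^a$,
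$$F\ \ge\ \lambda\Big(\frac12-a\Big)\frac{kH^*-I(X^k;Z)}{k(H^*-R_0)}\,\log k-o(\log k).$$

*Proof:* See Appendix B. ∎

The idea is as follows. A small deficit forces the posterior of $X^k$ to be close to a product of the $N_v$. Take a second sample from the posterior given $Z$. If it differs from $X^k$ in linearly many places, it lets us distinguish a short backward step of a noise process from a forward step. This locates a certain entrance time of the process to within about $k^a$ coordinate updates. Under an exact product law, that time is spread over about $\sqrt k$ updates. The discrepancy costs $\log(\sqrt k/k^a)$.

## IV. Rates Exceeding the Leakage Level

### A. Optimal Error Exponent

In this section $L$ is the regular rate, and $V$ and $\lambda$ refer to it.

**Theorem 2.** Let $L$ be regular. If $L<R<H(V)$, then for all large $k$,
$$e^{-Ck}\le\theta(L)-\theta_k(R,L)\le e^{-ck}.$$
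If $R\ge H(V)$, then $\theta_k(R,L)=\theta(L)$ for every $k$.

**Theorem 3.** Let $L$ be regular and $0<\gamma<1$. Then
$$\theta_k(L+k^{-\gamma},L)=\theta(L)-\lambda\Big(\gamma-\frac12\Big)^{+}\frac{\log k}{k}+o\Big(\frac{\log k}{k}\Big).$$

*Proof:* For $R\ge H(V)$, take $U=Z=V^k$. The remaining claims are proved in Appendices A and C. ∎

**Remark 1.** Consider coming within $\delta$ of the limiting exponent. For $R\le L<H^*$, the smallest sufficient block length is asymptotic to $\frac{\lambda\kappa}{2\delta}\log\frac1\delta$. For $L<R<H(V)$, it is $\Theta(\log\frac1\delta)$. The symmetry between rate and leakage discussed in [2, Remark 2] thus holds in the limit, but exchanging the two changes the required memory exponentially.

### B. Coding Scheme

The scheme combines soft covering [17], [18] with quantization of the information density, as in [7]. Let $(X^k,V^k)$ be i.i.d. under a $\mu$-test channel, with information density $\imath=\log\frac{P(X^k|V^k)}{P(X^k)}$ and $I=I(V;X)$. Fix $1\le s\le k$, and let $\Gamma$ be the integer nearest to $(\imath-kI)/s$.

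*Codebook Generation:* For each value $j$ of $\Gamma$, draw $M_j=\lceil e^{kI+(j+2)s}\rceil$ independent words from $P_{V^k|\Gamma=j}$. Call the collection $\mathcal C$.

*Observer:* Define an auxiliary law $Q$ as follows. Draw $j\sim P_\Gamma$, pick one of the $M_j$ words uniformly, and let $K$ denote $j$ together with the index of that word. Then draw $X^k$ from $P_{X^k|V^k,\Gamma}$ given the word and $j$. The observer generates $K$ from its actual block according to $Q_{K|X^k,\mathcal C}$, and releases it.

*Transmitter and Receiver:* They use the code of [1] with $U=Z$.

### C. Binary Example

Let $X$ be uniform on $\{0,1\}$, and let $W$ be a binary symmetric channel with crossover probability $q\in(0,\frac12)$.

**Proposition 2.** Every $R_0\in(0,\log2)$ is regular. If $p\in(0,\frac12)$ satisfies $h_b(p)=\log2-R_0$, then $H^*=H(V)=\log2$, $\theta(R_0)=\log2-h_b(p\star q)$, and
$$\lambda=(1-2q)\,\frac{\log\frac{1-p\star q}{p\star q}}{\log\frac{1-p}{p}}.$$

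*Proof:* Let $V$ be $X$ passed through a binary symmetric channel with crossover probability $p$. Write $\nu=(\frac{1+y}2,\frac{1-y}2)$, $\rho=1-2q$ and $y_0=1-2p$. Take $\ell$ constant, with $f(\pm y_0)=0$. Then $f$ is even and
$$f'(y)=\lambda\operatorname{artanh}y-\rho\operatorname{artanh}\rho y,$$
which vanishes at $0$ and $y_0$.

The sign of $f''$ is that of $\lambda-\rho^2+\rho^2(1-\lambda)y^2$, which is strictly increasing on $[0,1)$ because $\lambda<1$. By Rolle's theorem its zero lies in $(0,y_0)$. So $\pm y_0$ are the only minimizers of $f$, and $f''(\pm y_0)>0$. Quadratic growth follows by compactness. ∎

**Remark 2.** The formula for $k=1$ in [2, Proposition 1] is the value of a symmetric mechanism, and is $O(L^2)$ when $R=L\to0$. Asymmetric mechanisms can do better. Let $Z=1$ with probability $2\xi$ when $X=1$, and let $Z=0$ otherwise. With $U=Z$ and $R=L=h_b(\xi)$, the exponent is at least $\xi(\log2-h_b(q))$, which has order $L/\log(1/L)$. Our results do not use that formula.

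## V. Summary and Discussion

At regular rates, we have determined how the exponent depends on the block length of the privacy mechanism. Spare communication rate makes the loss exponentially small. Spare leakage only reduces the coefficient of $(\log k)/k$, and it is best spent on releasing some blocks in full.

We have not determined the exact exponential rate in Theorem 2. Nonregular rates, channels with zero entries and Gaussian sources also remain open.

## Appendix A: Proofs of Achievability

All constants here are uniform over small $\mu$, since the single-letter information densities are uniformly bounded.

Suppose that an index $K$ is generated from $X^k$ and independent randomness $\mathcal C$, and takes finitely many values for each value of $\mathcal C$. The triple $\big(H(K|\mathcal C),I(K;X^k|\mathcal C),I(K;Y^k|\mathcal C)\big)$ is the mean of a random vector in $\mathbb R^3$. By Carathéodory's theorem, it is unchanged if $\mathcal C$ is replaced by a suitable variable with four values. The observer can draw this variable itself and release it with $K$. This gives a mechanism with
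$$H(Z)\le H(K|\mathcal C)+\log4,\quad I(Z;X^k)=I(K,\mathcal C;X^k),\quad I(Z;Y^k)=I(K,\mathcal C;Y^k).\tag{4}$$

*Theorem 1:* Fix a $\mu$-test channel, with $I$ and $\imath$ as in Section IV-B. The Poisson functional representation [5], [19] provides randomness $\mathcal C$ and a positive integer $K$, determined by $(X^k,\mathcal C)$, with the following properties. The pair $(K,\mathcal C)$ determines a word $V^k$, the pair $(X^k,V^k)$ has the prescribed i.i.d. law, and $\mathbb E[K|X^k,V^k]\le1+e^{\imath}$.

Put $\xi=\lfloor\log K\rfloor-kI$. By Jensen's inequality and $\mathbb Ee^{-\imath}\le1$,
$$\mathbb E\xi\le\mathbb E\log(1+e^{-\imath})\le\log2,\qquad \mathbb E\xi^+\le\mathbb E\log(2+e^{\imath-kI})\le C\sqrt k.$$
Describe $\lfloor\log K\rfloor$ using the pmf proportional to $e^{-|\xi|/\sqrt k}$, and then describe $K$ uniformly. This gives
$$H(K)\le kI+\mathbb E\xi+\frac{\mathbb E|\xi|}{\sqrt k}+\frac12\log k+C\le kI+\frac12\log k+C,$$
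where the last step uses $|\xi|=2\xi^+-\xi$.

Choose $k\mu=\frac12\log k+C$ with $C$ large. By (2) and (4), there is a mechanism $Z_1$ with
$$H(Z_1)\le kR-\log2,\qquad I(Z_1;Y^k)\ge k\theta(R)-\tfrac\lambda2\log k-O(1).$$
Put $U_1=Z_1$.

Next let $Z_2=T^k$, and let $U_2$ be the output of the memoryless $\mu$-test channel with $k\mu=\log 2$. This channel depends on $X$ only through $T$. Hence $I(U_2;Z_2)=kR-\log2$ and $I(U_2;Y^k)=k\theta(R)-O(1)$.

Use the first pair with probability $\kappa$ and the second otherwise, and include the coin in both $Z$ and $U$. Then
$$I(U;Z)\le kR,\qquad I(X^k;Z)\le\kappa kR+(1-\kappa)kH^*=kL,$$
and $I(U;Y^k)\ge k\theta(R)-\kappa\frac\lambda2\log k-O(1)$.

*Theorems 2 and 3:* Consider the scheme of Section IV-B. Under $Q$, the selected word, $\Gamma$ and $X^k$ have their original joint law. Also $e^{\imath+s}\le M_\Gamma\le1+e^{\imath+3s}$. Therefore
$$I_Q(K,\mathcal C;X^k)\le kI+H(\Gamma),\qquad I_Q(K,\mathcal C;Y^k)\ge kI(V;Y),$$
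$$H_Q(K|\mathcal C)\le H(\Gamma)+kI+3s+\log2.$$

Write $\mathbf x,\mathbf v$ for $k$-sequences. We have $P(\mathbf x|\mathbf v,j)/P(\mathbf x)\le M_je^{-s}/P(j|\mathbf v)$. Since the words are independent,
$$\mathbb E\chi^2(Q_{X^k|\mathcal C}\|P^k)\le\sum_j\frac{P(j)^2}{M_j}\sum_{\mathbf v,\mathbf x}P(\mathbf v|j)\frac{P(\mathbf x|\mathbf v,j)^2}{P(\mathbf x)}\le e^{-s}.$$
So the actual law of $(\mathcal C,K,X^k,Y^k)$ is within total variation distance $e^{-s/2}$ of $Q$.

If two joint laws are at distance $\zeta$, the conditional entropies of a $d$-valued variable differ by at most $\zeta\log d+h_b(\zeta)$. To see this, write both laws as mixtures with a common part of weight $1-\zeta$. Each of $K$, $X^k$ and $Y^k$ takes $e^{O(k)}$ values. Thus the three bounds above hold for the actual law up to $Cke^{-s/4}$.

Let $\bar H$ be an upper bound on $H(\Gamma)$ that is uniform in $\mu$. Choose $k\mu=\bar H+Cke^{-s/4}$ and $s=\frac k4\min\{1,R-L\}$. By (2) and (4), for large $k$,
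$$I(Z;X^k)\le kL,\qquad H(Z)\le kL+3s+C\le kR,$$
$$I(Z;Y^k)\ge k\theta(L)-(\lambda+o(1))\bar H-Cke^{-s/4}.$$

For fixed $R>L$, the variable $\Gamma$ takes $O(1)$ values, and $\Pr[\Gamma\ne0]\le2e^{-ck}$ by Hoeffding's inequality. So we may take $\bar H=e^{-ck}$, which gives the upper bound in Theorem 2.

For $R=L+k^{-\gamma}$, we have $\mathbb E\Gamma^2\le Ck/s^2$. So we may take $\bar H=\frac12\log(1+k/s^2)+C=(\gamma-\frac12)^+\log k+O(1)$, which gives achievability in Theorem 3. ∎

## Appendix B: Proof of Proposition 1

For a sequence $\mathbf v$, write $N_{\mathbf v}=\prod_iN_{v_i}$. We use the standard consequence of data processing that, for laws $\mathbb P,\mathbb Q$ and an event $\mathcal E$,
$$\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}\le D(\mathbb P\|\mathbb Q)+\log2.\tag{5}$$

### A. Reduction to Product Distributions

For $A\subseteq[k]$ and a variable $\Xi$ with $\Xi-X_A-Y_A$, put
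$$F(A|\Xi)=H(Y_A|\Xi)-\lambda H(X_A|\Xi)-|A|\,\ell(P).$$
Since $\ell(P)=H(Y|V)-\lambda H(X|V)$, the deficit (3) equals $F([k]|U)$. Let $t_0=\min\{\frac12,\sum_y\min_xW(y|x)\}>0$.

**Lemma 1.** Let $0\le t\le t_0$. Let $S$ contain each element of $A$ independently with probability $t$, independently of everything else. Then
$$\frac{1-t}{\lambda}F(A|\Xi)\ \ge\ H(X_{A\setminus S}|S,\Xi)-(1-t)H(X_A|\Xi).\tag{6}$$
In particular, $F(A|\Xi)\ge0$. Moreover, $F(A|U,X_{A^c})\le F$.

*Proof:* Let $Y_{<i}$ denote the coordinates in $A$ that precede $i$. The chain rule gives
$$F(A|\Xi)=\sum_{i\in A}\mathbb Ef(P_{X_i|\Xi,Y_{<i}})+\lambda\Big[\sum_{i\in A}H(X_i|\Xi,Y_{<i})-H(X_A|\Xi)\Big].$$
The first sum is nonnegative.

Let $E_i=X_i$ for $i\notin S$, and let $E_i$ be an erasure for $i\in S$. Since $t\le t_0$, the channel $W$ is a degraded version of this erasure channel. Hence
$$(1-t)\sum_iH(X_i|\Xi,Y_{<i})\ge(1-t)\sum_iH(X_i|\Xi,E_{<i})=H(X_{A\setminus S}|S,\Xi).$$
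This proves (6), and $t=0$ gives nonnegativity.

Finally, $H(Y_A|U,Y_{A^c})\ge H(Y_A|U,X_{A^c})$, so $F\ge F(A^c|U)+F(A|U,X_{A^c})$. ∎

**Lemma 2.** Let $k\ge2$ and $0\le l<k$. There are a set $A$ with $|A^c|=l$ and labels $\hat V_A$, which are functions of $\Xi=(U,X_{A^c})$, such that
$$G:=\mathbb E\,D(P_{X_A|\Xi}\|N_{\hat V_A})\le\frac{Ck}{l+1}F.$$

*Proof:* Let $\phi(j)$ be the average of $H(X_B|U)$ over sets $B$ of size $j$. Its increments are nonincreasing. So $\psi(j)=\phi(j)-\frac jk\phi(k)$ is concave and vanishes at $0$ and $k$. With $\psi^*=\max\psi$, it follows that $\psi(j)\ge\psi^*j(k-j)/k^2$.

Apply (6) to $([k],U)$ with $t=t_0$. It gives $\mathbb E\psi(J)\le(1-t_0)F/\lambda$ for $J\sim\mathrm{Bin}(k,1-t_0)$. Since $\mathbb EJ(k-J)=k(k-1)t_0(1-t_0)$, we get $\psi^*\le2F/(\lambda t_0)$.

Let $\mathrm{TC}=\sum_{i\in A}H(X_i|\Xi)-H(X_A|\Xi)$. Its average over all $A$ with $|A^c|=l$ is
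$$(k-l)\big(\psi(l+1)-\psi(l)\big)+\psi(l)\le\frac{k+1}{l+1}\psi^*,$$
because $\psi(l+1)-\psi(l)\le\psi(l+1)/(l+1)$. Fix an $A$ for which $\mathrm{TC}$ is at most this average.

By data processing, the analogous quantity $\mathrm{TC}_Y$ for $Y_A$ is at most $\mathrm{TC}$. Thus
$$\sum_{i\in A}\mathbb Ef(P_{X_i|\Xi})=F(A|\Xi)+\mathrm{TC}_Y-\lambda\,\mathrm{TC}\le F+\mathrm{TC}.$$
Let $\hat V_i$ index the $N_v$ nearest to $P_{X_i|\Xi}$. Since $N_v>0$, we have $D(\nu\|N_v)\le C\|\nu-N_v\|^2$. Regularity now gives
$$G=\mathrm{TC}+\sum_{i\in A}\mathbb ED(P_{X_i|\Xi}\|N_{\hat V_i})\le\mathrm{TC}+C(F+\mathrm{TC}).\qquad∎$$

### B. An Anti-Concentration Lemma

Define
$$\sigma(x,\tilde x,v)=\langle b_{\tilde x}-b_x,\ e_v-b_x\rangle.$$

**Lemma 3.** Let $(\mathbf X,\tilde{\mathbf X},\mathbf V)$ be any triple of random $m$-sequences with $\mathbf X\sim P^m$. Put
$$G_0=\mathbb ED(P_{\mathbf X|\mathbf V}\|N_{\mathbf V}),\qquad\Delta=G_0+I(\mathbf V;\tilde{\mathbf X}|\mathbf X),\qquad\Sigma=\sum_i\sigma(X_i,\tilde X_i,V_i).$$
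For every $\delta>0$, all $m\ge m_0$ and all $1\le r\le\sqrt m$,
$$G_0\ge\Big(\Pr[\Sigma\ge\delta m]-C_\delta\frac{\Delta+\log m}{r}\Big)\log\frac{\sqrt m}{r}-C\sqrt{\log m}.$$
The constants do not depend on $m$, $r$ or the law of the triple.

*Proof:* Let $\tau=r/m$, and let $\Pi(x'|x)=(1-\tau)\mathbb 1\{x'=x\}+\tau P(x')$. For $j\ge-1$, put
$$N_v^{(j)}=P+(1-\tau)^j(N_v-P).$$
For $m\ge m_0$, these are pmfs whose entries are bounded away from zero, and $N_v^{(j)}\Pi=N_v^{(j+1)}$. Write $N'_v=N_v^{(-1)}$. Since $\Pi$ is reversible for $P$, the backward kernel from $N_v$ to $N'_v$ is
$$\bar\Pi_v(x'|x)=\Pi(x'|x)\,\frac{N'_v(x')/P(x')}{N_v(x)/P(x)}.\tag{7}$$
All kernels act independently on the coordinates.

Put $\mathbf X_0=\mathbf X$. Using fresh randomness, draw $\mathbf X_{-1}$ from $\bar\Pi_{\mathbf V}(\cdot|\mathbf X_0)$, and run the chain $\mathbf X_1,\mathbf X_2,\dots$ from $\mathbf X_0$ with kernel $\Pi$. With $\pi=P_{\mathbf V}$, define
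$$\Phi(\mathbf x)=\sum_{\mathbf v}\pi(\mathbf v)\frac{N'_{\mathbf v}(\mathbf x)}{P^m(\mathbf x)},\qquad\mathcal B=\{\Phi\le m\},\qquad J=\lfloor\sqrt m/r\rfloor.$$
The events
$$\mathcal E_j=\{\mathbf X_{j-1}\notin\mathcal B,\ \mathbf X_j,\dots,\mathbf X_{j+J-1}\in\mathcal B\},\qquad0\le j<J,$$
are disjoint. We show that $\mathcal E_0$ is rare under a reference law but likely under the true law.

*Step 1 (the reference law).* Under $\mathbb Q$, let $\mathbf V\sim\pi$ and $\mathbf X_{-1}\sim N'_{\mathbf V}$, and run the chain $\Pi$ from $\mathbf X_{-1}$. Then $\mathbf X_0\sim N_{\mathbf V}$ given $\mathbf V$. Given $(\mathbf V,\mathbf X_0)$, the rest of the path has its true conditional law. So the divergence of the true law of $\mathbf V$ and the path from $\mathbb Q$ is $G_0$.

By disjointness, $\mathbb Q(\mathcal E_j)\le1/J$ for some $j$. By time homogeneity,
$$\mathbb Q(\mathcal E_j)=\sum_{\mathbf v,\mathbf x}\pi(\mathbf v)N_{\mathbf v}^{(j-1)}(\mathbf x)\varphi(\mathbf x),$$
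where $\varphi$ takes values in $[0,1]$ and does not depend on $j$.

Since $J\tau\le m^{-1/2}$, each single-letter ratio $N'_v/N_v^{(j-1)}$ is $1+O(m^{-1/2})$, and it has mean one under $N_v^{(j-1)}$. By $1+u\le e^u$ and Hoeffding's lemma, its $p$-th moment is at most $e^{Cp^2/m}$. Hölder's inequality gives
$$\mathbb Q(\mathcal E_0)\le e^{Cp}\,\mathbb Q(\mathcal E_j)^{1-1/p}.$$
Take $p=\sqrt{\log m}$ and use (5):
$$G_0\ge\Pr(\mathcal E_0)\log\frac{\sqrt m}r-C\sqrt{\log m}.\tag{8}$$

Under the true law, $\mathbf X_j\sim P^m$ for all $j\ge0$. Since $\Phi$ has mean one under $P^m$, Markov's inequality gives
$$\Pr(\mathcal E_0)\ge\Pr[\mathbf X_{-1}\notin\mathcal B]-J/m\ge\Pr[\mathbf X_{-1}\notin\mathcal B]-1/r.\tag{9}$$

*Step 2 (a test for the direction of time).* The $N_v$ are linearly independent, so the $b_x$ span $\mathbb R^{\mathcal V}$. For fixed $x$, the differences $b_{x'}-b_x$ therefore span the vectors with zero sum. Also $\sum_vb_x(v)\sigma(x,\tilde x,v)=0$. Hence there is a function $w$ with $w(x,\tilde x,x)=0$ and
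$$\sum_{x'}P(x')\,w(x,\tilde x,x')\big(b_{x'}(v)-b_x(v)\big)=b_x(v)\,\sigma(x,\tilde x,v)\quad\text{for all }v.$$
Define a statistic that does not involve $\mathbf V$:
$$\Theta(\mathbf x,\tilde{\mathbf x},\mathbf x')=\sum_i\Big[w(x_i,\tilde x_i,x'_i)-\tau\sum_{x'}P(x')w(x_i,\tilde x_i,x')\Big].$$

If $\mathbf x'$ is drawn from $\Pi(\cdot|\mathbf x)$, the summands are independent, centered and bounded, with total variance at most $Cr$. By Bernstein's inequality, for some $c_\delta>0$ and all $\mathbf x,\tilde{\mathbf x}$,
$$\Pi\big(\Theta\ge\delta r/2\,\big|\,\mathbf x\big)\le e^{-2c_\delta r}.\tag{10}$$

Now evaluate $\Theta$ at $(\mathbf X,\tilde{\mathbf X},\mathbf X_{-1})$. By (7), for $x'\ne x$,
$$\bar\Pi_v(x'|x)=\tau P(x')\frac{b_{x'}(v)}{b_x(v)}+O(\tau^2).$$
Given $(\mathbf X,\tilde{\mathbf X},\mathbf V)$, the statistic thus has mean $\tau\Sigma+O(1)$ and variance at most $Cr$. Chebyshev's inequality gives
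$$\Pr[\Sigma\ge\delta m,\ \Theta<\delta r/2]\le C_\delta/r.\tag{11}$$
For bounded $r$, this holds by enlarging $C_\delta$.

*Step 3 (change of measure).* Let
$$\Lambda=\log\frac{P(\mathbf V|\mathbf X,\tilde{\mathbf X})\,P^m(\mathbf X)}{\pi(\mathbf V)\,N_{\mathbf V}(\mathbf X)}.$$
Then $\mathbb E\Lambda=\Delta$ and $\mathbb Ee^{-\Lambda}\le1$. Hence $\mathbb E\Lambda^+\le\Delta+1$, and
$$\Pr[\Lambda>c_\delta r]\le\frac{\Delta+1}{c_\delta r}.\tag{12}$$

By (7), the joint pmf of $(\mathbf X,\tilde{\mathbf X},\mathbf V,\mathbf X_{-1})$ is
$$P(\mathbf x,\tilde{\mathbf x})\,\Pi(\mathbf x'|\mathbf x)\,e^{\Lambda}\,\pi(\mathbf v)\frac{N'_{\mathbf v}(\mathbf x')}{P^m(\mathbf x')}.$$
Bound $e^\Lambda$ by $e^{c_\delta r}$, sum over $\mathbf v$ to obtain $\Phi(\mathbf x')$, and use (10). This gives
$$\Pr[\Lambda\le c_\delta r,\ \Theta\ge\delta r/2,\ \mathbf X_{-1}\in\mathcal B]\le\min\{1,me^{-c_\delta r}\}\le\frac{1+\log m}{c_\delta r}.\tag{13}$$

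Together, (11)–(13) show that
$$\Pr[\mathbf X_{-1}\notin\mathcal B]\ge\Pr[\Sigma\ge\delta m]-C_\delta\frac{\Delta+\log m}{r}.$$
Substituting this into (9) and (8) proves the lemma. ∎

### C. Completion of the Proof

Apply Lemma 2 with $l=\lfloor k/\log k\rfloor$. It gives $A$, $\Xi$ and $\hat V_A$ with $G=O(\log^2k)$.

Draw $\tilde X_A$ from $P_{X_A|Z,X_{A^c}}$ using fresh randomness. Because $U-Z-X^k$, the variables $X_A$, $\tilde X_A$ and $U$ are conditionally independent given $(Z,X_{A^c})$. Hence $(\tilde X_A,\hat V_A)$ has the same law as $(X_A,\hat V_A)$.

Let $d$ be the number of $i\in A$ with $b_{X_i}\ne b_{\tilde X_i}$. Fix $\eta\in(0,\frac12)$, and put $p_\eta=\Pr[d>\eta k]$.

*Step 1 (types).* Let $\hat P$ be the joint type of $(X_A,\hat V_A)$. If $X_A$ were drawn from $N_{\hat V_A}$ given $\Xi$, any fixed deviation of $\hat P(x,v)$ from $\hat P(v)N_v(x)$ would have probability at most $Ce^{-ck}$. Since $G=o(k)$, inequality (5) shows that such a deviation has vanishing probability under the true law.

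The type of $X_A$ also converges to $P$ in probability. By linear independence of the $N_v$, it follows that $\hat P\to P_{XV}$ in probability. The same holds for $(\tilde X_A,\hat V_A)$.

Now use the identity
$$\sigma(x,\tilde x,v)=\tfrac12\|b_x-b_{\tilde x}\|^2+\Big[b_{\tilde x}(v)-\tfrac12\|b_{\tilde x}\|^2\Big]-\Big[b_x(v)-\tfrac12\|b_x\|^2\Big].$$
The sums of the two brackets over $A$ cancel up to $o_P(k)$. So, for a constant $c_0>0$,
$$\Sigma_A:=\sum_{i\in A}\sigma(X_i,\tilde X_i,\hat V_i)\ge c_0d-o_P(k).\tag{14}$$

*Step 2 (leakage).* By conditional independence,
$$kH^*-I(X^k;Z)\le H(T^k|Z)\le l\log|\mathcal X|+H(T_A|\tilde X_A,\hat V_A).$$
To describe $T_A$, distinguish three cases.

- If $d\le\eta k$, then $T_A$ lies in a Hamming ball determined by $\tilde X_A$.
- If $d>\eta k$ and $\hat P$ is within a slowly vanishing distance of $P_{XV}$, then $T_A$ lies in a set of size $e^{k(H(T|V)+o(1))}$ determined by $\hat V_A$.
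- The remaining case has probability $o(1)$.

Therefore
$$H^*-\tfrac1kI(X^k;Z)\le p_\eta(H^*-R_0)+h_b(\eta)+\eta\log|\mathcal X|+o(1).\tag{15}$$

*Step 3 (a random sub-block).* Let $S\subseteq A$ be as in Lemma 1, with $t=(\log k)^{-2}$. Put $\Omega=(S,X_{[k]\setminus S})$. Given $\Omega$, the vector $X_S$ is i.i.d. $P$, so Lemma 3 applies to $(X_S,\tilde X_S,\hat V_S)$. Denote its quantities by $G_\Omega$, $\Delta_\Omega$ and $\Sigma_S$.

The labels $\hat V_S$ are functions of $(U,\Omega)$, and $S$ is independent of the other variables. Hence
$$\mathbb EG_\Omega\le-H(X_S|U,\Omega)-t\sum_{i\in A}\mathbb E\log N_{\hat V_i}(X_i)=tG+tH(X_A|\Xi)-H(X_S|U,\Omega).$$
By the chain rule, the last two terms equal the right side of (6). Lemma 1 then gives
$$\mathbb EG_\Omega\le F/\lambda+O(1).\tag{16}$$
Also $I(\hat V_S;\tilde X_S|X^k,S)\le I(U;Z|X^k)\le k^a$, so $\mathbb E\Delta_\Omega=O(k^a)$.

By Chebyshev's inequality, $|S|=tk+o_P(tk)$ and $\Sigma_S=t\Sigma_A+o_P(tk)$. With $\delta=c_0\eta/2$, inequality (14) gives
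$$\Pr\big[\Sigma_S\ge\delta|S|,\ |S|\ge tk/2\big]\ge p_\eta-o(1).$$

Take $r=k^a\log k$. When $|S|\ge tk/2$ and $k$ is large, we have $r\le\sqrt{|S|}$ and
$$\log\frac{\sqrt{|S|}}{r}=\Big(\frac12-a\Big)\log k+O(\log\log k).$$
Apply Lemma 3 on this event, use $G_\Omega\ge0$ elsewhere, and average. The term containing $\Delta_\Omega$ contributes $O(1)$, so
$$\mathbb EG_\Omega\ge p_\eta\Big(\frac12-a\Big)\log k-o(\log k).$$
Combine this with (15) and (16). Letting $k\to\infty$ and then $\eta\to0$ proves Proposition 1. ∎

## Appendix C: Proofs of the Converses

Take any sequence of chains that are feasible in (1). Let $g=k\theta(R_0)-I(U;Y^k)$, where $R_0=\min\{R,L\}$. By (3),
$$g=F+\lambda\big(kR_0-I(U;X^k)\big),\tag{17}$$
and both terms are nonnegative. The Markov chain gives
$$I(U;Z)=I(U;X^k)+I(U;Z|X^k),\qquad I(X^k;Z)=I(U;X^k)+I(X^k;Z|U).\tag{18}$$

*Theorem 1:* Here $R_0=R$, so (17) and (18) give $g\ge F+\lambda I(U;Z|X^k)$. It suffices to consider those $k$ for which $g\le\lambda\log k$. For these, Proposition 1 applies with every $a\in(0,\frac12)$. Since $I(X^k;Z)\le kL$,
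$$g\ge\lambda\Big(\frac12-a\Big)\frac{H^*-L}{H^*-R}\log k-o(\log k).$$
Let $a\to0$.

*Theorem 3:* Here $R_0=L$. For $\gamma\le\frac12$, the bound $g\ge0$ suffices. Otherwise, assume again that $g\le\lambda\log k$. Then (17) and (18) give $I(U;Z|X^k)\le k^{1-\gamma}+\log k$. Proposition 1 applies with every $a\in(1-\gamma,\frac12)$, and the fraction in it is at least one. Let $a\downarrow1-\gamma$.

*Theorem 2:* Here $R_0=L$, so $g\ge F+\lambda I(X^k;Z|U)$. Lemma 2 with $l=0$ gives labels $\hat V^k$, functions of $U$, such that
$$\mathbb ED(P_{X^k|Z}\|N_{\hat V^k})=I(X^k;Z|U)+G\le Ckg.$$
By Pinsker's inequality,
$$\mathbb E\|P_{X^k|Z}-N_{\hat V^k}\|_1\le\zeta:=\sqrt{2Ckg}.$$

This has two consequences. First, distinct products $N_{\mathbf v}$ are at $\ell_1$ distance at least a constant $c$. So $\hat V^k$ can be decoded from $Z$ with error probability $O(\zeta)$.

Second, averaging gives
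$$\Big\|\sum_{\mathbf v}\big(P_{\hat V^k}(\mathbf v)-P_V^k(\mathbf v)\big)N_{\mathbf v}\Big\|_1\le\zeta.$$
Apply the $k$-th tensor power of a left inverse of the matrix with columns $N_v$. This gives $\|P_{\hat V^k}-P_V^k\|_1\le C_1^k\zeta$ for a constant $C_1\ge1$.

Suppose that $g\le e^{-C_2k}$ for infinitely many $k$, where $C_2>2\log C_1$. Along these $k$, both errors vanish. Fano's inequality and continuity of entropy then give
$$kR\ge I(U;Z)\ge I(\hat V^k;Z)\ge kH(V)-o(k),$$
which contradicts $R<H(V)$. ∎
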